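# Cashing In Forecasts of Compression Progress: Deterministic Decompression of Sparse Sets with Quasipolynomial Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Herrmann and Schmidhuber propose to predict future compression progress from the recency of past progress. We ask how much better a forecaster can do by inspecting content. Our main theorem concerns any set $F$ of at most $2^{n-j}$ strings of length $n$, given by membership queries. Every member of $F$ has a description of $n-j+O(\log^2 n)$ bits that a deterministic decoder expands in time $2^j n^{O(\log n)}$. With time $2^{O(j)}n^{O(\log n)}$, the length falls to $n-j+\log j+O(1)$. Earlier results of this kind needed randomized algorithms, exceptional strings, or a hardness assumption.

It follows that a deterministic forecast that the current code will shrink, if reliable under the Length Prior, implies progress of one bit per doubling of runtime after a quasipolynomial delay. A stagnant object admits no such forecast. Two oracle constructions show that this rate is optimal, and that the conclusion can fail for forecasts about the raw data behind a partially compressed code.

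## 1 Introduction

A system that chooses its own training data must decide which objects deserve more computation before spending it. Herrmann and Schmidhuber (2026) call this prospective judgment *interestingness*. They argue that its main indicator is stagnation, the effort spent since the description of an object last became shorter. Their analysis uses busy beaver runtimes and looks only at the curve of past progress. They also ask whether compressibility can be predicted from content, and they call for models that anticipate their own progress.

At feasible runtimes, such anticipation is possible. Suppose that the hash of a string begins with 80 zeros. If the hash behaves like a random function, one evaluation reveals 80 redundant bits, although removing them all would make decoding take about $2^{80}$ steps. But this string is not stagnant. Typically we can delete ten bits and recover them by trying $2^{10}$ candidates.

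This deletion trick fails when the candidates pass the test as well. So a cleverly chosen test might single out strings that are certain to be compressed eventually, yet show no progress for an exponentially long time. We prove that no such test exists. The paper makes three contributions:

- **A worst-case compression theorem.** Every member of a sparse set has a short description with a deterministic decoder. Saving $j$ bits takes $2^j n^{O(\log n)}$ steps and membership queries, until the length is within $O(\log^2 n)$ bits of the counting bound. No unproved assumption is used (Theorem 4.1).
- **A limit on forecasting.** Consider a deterministic forecaster that reads the current code of an object. Suppose that the object gains only $O(\log n)$ bits during a suitable window of $O(\log^2 n)$ doublings of runtime. If the forecaster flags it, then its precision under the Length Prior is at most polynomially above the base rate (Proposition 4.2).
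- **Matching examples.** With oracle access, the rate of one bit per doubling is optimal and the encoder cannot be both fast and deterministic. A forecaster that reads the raw data in place of the current code can see past an exponentially long stagnation (Section 5).

## 2 Proposed Routes from Recognition to Compression

**Unbounded Time.** A member of a decidable set $F$ can be described by its rank in $F$. This is why incompressible strings pass effective statistical tests (Martin-Löf, 1966). Decoding a rank may take $2^n$ steps. The gap between recognizing a string and producing it is one of the notions of depth studied by Antunes et al. (2006).

**Compression with a Membership Test.** Let $F\subseteq\{0,1\}^n$ be decidable in polynomial time, with $|F|\le 2^{n-j}$. The closest earlier results are compared with ours below.

| Result | Guarantee | Decoder | Length | Assumption |
|---|---|---|---|---|
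| Goldberg and Sipser (1985), $j=O(\log n)$ | all strings | randomized, $\mathrm{poly}(n)$ | $n-j+3\log n$ | none |
| Trevisan et al. (2005), $j=O(\log n)$ | on average | deterministic, $\mathrm{poly}(n)$ | $n-j+\mathrm{polylog}\,j$ | none |
| Vinodchandran and Zimand (2013) | all strings | deterministic, $2^j\mathrm{poly}(n)$ | $n-j+O(\log n)$ | circuit hardness |
| Theorem 4.1(i) | all strings | deterministic, $2^jn^{O(\log n)}$ | $n-j+O(\log^2 n)$ | none |
| Theorem 4.1(ii) | all strings | deterministic, $2^{O(j)}n^{O(\log n)}$ | $n-j+\log j+O(1)$ | none |

Complexity-runtime profiles are defined for individual strings and deterministic programs. An unconditional statement about them therefore needs a result like the last two rows. The price is a quasipolynomial factor in time.

**Reconstruction.** Buhrman et al. (2005) turn a small set into a distinguisher and apply the reconstruction method of Nisan and Wigderson (1994) and Trevisan (2001). They obtain nondeterministic descriptions with $O((\sqrt{\log|F|}+\log n)\log n)$ excess bits. We start from their idea. In a deterministic search, however, each excess bit doubles the time needed for a net saving, so the square root is too expensive here.

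**Borrowed Techniques.** We give each output symbol its own seed, as in the direct product generator (Hirahara, 2020). We decode a concatenated code as in Sudan et al. (2001), and grow seeds as in block-source extraction (Nisan and Zuckerman, 1996). Storing data in a coder's random choices comes from bits-back coding (Hinton and van Camp, 1993). A related idea appears in catalytic computation (Cook et al., 2025). Searching and ranking within the cells of an expander-based partition follows Trevisan et al. (2005).

**Empirical Signals.** Zheng et al. (2026) find that, in long optimization runs, stagnation predicts when the next improvement comes, while remaining headroom predicts its size. Section 5 exhibits a similar division of roles.

## 3 Profiles, Codes and Forecasts

Logarithms are binary. We fix a universal prefix machine that simulates other machines with logarithmic slowdown. The length of the shortest program printing $x$ within $R$ steps is $K^R(x)$, and $K(x)$ is the version without a time bound. The curve $R\mapsto K^R(x)$ is the *profile* of $x$.

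**Codes.** Let $|x|=n$. A *current code* $p$ for $x$ is either $x$ itself or a program of at most $n$ bits that prints $x$. We write $\hat k=|p|\ge2$, and let $R_0$ be the time needed to obtain $x$ from $p$. Compressing $p$ also compresses $x$. Working with codes reflects the setting of Herrmann and Schmidhuber, where the learner holds its history in partially compressed form.

**Forecasts.** A *forecaster* $V$ is a deterministic program that reads any string of length $\hat k$ and decides within $T$ steps whether to flag it. A flag promises that the string can eventually be shortened by $\Delta$ bits. The Length Prior is uniform on strings of a given length, so under it the *precision* of $V$ is

$$\rho=\Pr_{p'\in\{0,1\}^{\hat k}}\big[\,K(p')\le \hat k-\Delta \;\big|\; V\text{ flags }p'\,\big].$$

At most $2^{\hat k-\Delta}$ strings fulfil the promise. If $\rho>0$, the flagged set $F_V$ therefore satisfies

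$$|F_V|\le 2^{\hat k-\Delta}/\rho. \tag{1}$$

For comparison, flagging everything has precision $2^{-\Delta-O(\log n)}$ whenever $\Delta\le\hat k-c\log n$ for a suitable constant $c$. This is the base rate.

**Conventions.** We assume $T,R_0\le 2^n$. The learner already stores its forecaster, so complexities are conditional on $V$ whenever one is present. If $V$ has $O(\log n)$ bits, this condition can be dropped without changing our bounds.

## 4 Quantifying the Limits of Foresight

### 4.1 Sparse Sets

By (1), a reliable forecaster is a membership test for a sparse set. We first show how to compress the members of any such set.

**Theorem 4.1.** *There are a constant $C$ and two deterministic decoders with the following properties. Let $n\ge2$, $1\le j\le n$, and $F\subseteq\{0,1\}^n$ with $|F|\le 2^{n-j}$. The decoders receive $n$, $j$ and a description, and may query membership in $F$. For every $x\in F$:*

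*(i) The first decoder recovers $x$ from some description of at most $n-j+C\log^2 n$ bits, in time $2^j n^{C\log n}$.*

*(ii) The second decoder recovers $x$ from some description of at most $n-j+\log j+C$ bits, in time $2^{Cj}n^{C\log n}$.*

*(iii) Given $x$, $j$ and membership queries, a randomized encoder finds either description without error, in expected time satisfying the corresponding bound. It shares no randomness with the decoder.*

The proof occupies Appendices A.1–A.5.

### 4.2 Forecasts and Stagnation

**Proposition 4.2.** *There is a constant $c$ with the following property. Let $p$ be a current code for $x$. Suppose that $p$ is flagged by a deterministic forecaster with runtime $T$, promise $\Delta$ and precision $\rho>0$, as defined in Section 3.*

*(i) For every integer $j$ with $1\le j\le\Delta-\log(1/\rho)$,*

$$K^R(x)\le \hat k-j+c\log^2 n\qquad\text{at}\quad R=(2^jT+R_0)\,n^{c\log n}.$$

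*(ii) If $g\ge0$ and $K^R(x)\ge\hat k-g$ at $R=(2^{cg}T+R_0)\,n^{c\log n}$, then*

$$\rho\le 2^{-\Delta+g+c\log n}.$$

Appendix A.6 gives the proof. Part (i) says that a reliable promise of large eventual progress forces the profile down early. By Theorem 4.1(iii), the learner can also find the shorter codes.

Part (ii) is the limit on forecasting. Take $g=O(\log n)$. If even one flagged code belongs to an object that stagnates until the stated time, the forecaster improves on the base rate by at most a polynomial factor. For a promise of $\Delta=\hat k/2$ bits, its precision is then at most $2^{-\hat k/2}\,\mathrm{poly}(n)$.

### 4.3 Discussion: Why the Decoder Needs No Coins

Reconstruction recovers a block of data from a test and a suitable seed. Suitable seeds are plentiful, but they are longer than the compressed block, so writing one down destroys the saving.

We cut $x$ into $O(\log n)$ blocks and use the description of all later blocks as the seed for the current one. A fixed description need not be a suitable seed. We therefore show that the later blocks have a description inside any prescribed set of inverse-polynomial density, provided that the decoder can test membership in this set.

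Once the decoder has recovered the current block, it can test which seeds would have recovered it. This is the membership test needed for the next block. The decoding cost grows by a polynomial factor per block, which accounts for $n^{O(\log n)}$.

## 5 Matching Examples

The following examples use oracles. Theorem 4.1 and Proposition 4.2 hold relative to every oracle, so the examples limit all improvements that share this property. Proofs are in Appendix A.7.

**The Rate of Progress.** The lower bound here is a query-counting argument of the kind used by Wee (2004) and Buhrman et al. (2005). Theorem 4.1 supplies the matching upper bound.

**Proposition 5.1.** *There is a constant $c$ such that, for all integers $n\ge2$ and $1\le\Delta\le n$, some set $F\subseteq\{0,1\}^n$ of size $2^{n-\Delta}$ has a member $x$ satisfying, relative to $F$,*

$$K^R(x)=n-\min\{\Delta,\log R\}\pm O(\log^2 n)\qquad\text{for all }R\ge n^c.$$

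One query certifies $\Delta-O(\log n)$ bits of eventual progress, but they arrive at only one bit per doubling. Up to the error term, the early part of this curve does not depend on $\Delta$. Content can thus reveal how long ongoing progress will last.

**The Encoder.** A standard adversary argument shows that Theorem 4.1(iii) needs randomness.

**Proposition 5.2.** *Suppose that a deterministic encoder and decoder, each making at most $R$ membership queries, represent every member of every set $F\subseteq\{0,1\}^n$ with $|F|\le2^{n-j}$ by fewer than $n$ bits. Then $2R+1>2^{n-j}$.*

**Forecasts from Raw Data.** When no compression has yet been found, the code is the object itself and Proposition 4.2 covers forecasts from raw data. After a first drop, the two kinds of forecast can differ sharply.

**Proposition 5.3.** *For every sufficiently large $k$, there are an oracle and a string $x$ of length $4k$ such that, relative to this oracle:*

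*(i) $K^{R_0}(x)\le 2k+O(\log k)$ for some $R_0=\mathrm{poly}(k)$.*

*(ii) $K^R(x)\ge2k-2$ for all $R\le2^{k/3}$.*

*(iii) A one-query test on strings of length $4k$ flags $x$, and every string it flags has complexity at most $k+O(\log k)$.*

This object stagnates for an exponentially long time, yet a fast test knows that its description will halve. The construction uses a many-to-one decoding map, so that a small set of objects corresponds to a large set of codes.

## 6 Conclusion & Future Work

Our results support the use of stagnation far below the busy beaver scale. Suppose that a fast deterministic forecaster reliably predicts, under the Length Prior, that the current code will shrink substantially. Then progress is available within a quasipolynomial slowdown. A learner that abandons objects only after their profiles stay flat for that long discards nothing that such a forecaster could have saved. We do not claim that recent progress guarantees further progress.

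The main open question is whether $n^{O(\log n)}$ can be replaced by a polynomial without a hardness assumption. Our lower bound does not exclude this. A second question is whether the behavior in Proposition 5.3 occurs without an oracle.

## A Mathematical Proofs

We write $\mu(S)$ for the density of a set in its ambient space. All random choices are uniform. We assume that $n$ exceeds an absolute constant, since smaller cases are handled by exhaustive search. Two published results are used.

**Polynomial reconstruction** (Guruswami and Sudan, 1999). Let $P$ distinct points of $\mathbb F_Q^2$ be given, possibly sharing first coordinates, and let $t>\sqrt{nP}$. All polynomials of degree at most $n$ passing through at least $t$ of the points can be listed deterministically in time polynomial in $n$, $P$ and $Q$.

**Explicit expanders** (Margulis and Gabber–Galil; see Hoory et al., 2006, Theorem 8.2). Let $d=2^{36}$. For every even $s\ge2$ there are permutations $\pi_1,\dots,\pi_d$ of $\{0,1\}^s$, computable and invertible in polynomial time, whose averaging operator $M$ satisfies

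$$\|M-M_0\|\le 1/4. \tag{2}$$

Here $M_0$ is the projection onto constant functions. This is the twelfth power of the cited 8-regular graph, whose normalized eigenvalue bound is $5\sqrt2/8$.

### A.1 Recovering One Block

Let $\lambda$ be the least even integer with $q:=2^\lambda\ge n^2$. A *symbol* is an element of $\Gamma=\{0,1\}^\lambda$. Put $Q=q^6$, fix a basis of $\mathbb F_Q$ over $\mathbb F_2$, and let $[w]\in\Gamma$ denote the first $\lambda$ coordinates of $w\in\mathbb F_Q$. A *seed* is an element of $\Sigma=\mathbb F_Q^2$ and occupies 12 symbols.

For a binary string $z$ of length at most $n$, let $f_z$ be the polynomial whose coefficients are the bits of $z$. Define

$$c_z(\alpha,\beta)=[\beta f_z(\alpha)].$$

For a table $B\subseteq\Sigma\times\Gamma$, put

$$\mathrm{adv}_B(z)=\mu(B)-\Pr_{\sigma\in\Sigma}[(\sigma,c_z(\sigma))\in B],$$

$$\mathrm{List}_b(B)=\{z\in\{0,1\}^b:\mathrm{adv}_B(z)\ge1/q\}.$$

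**Lemma A.1.** *Given $B$ and $b\le n$, the set $\mathrm{List}_b(B)$ can be computed deterministically in time $\mathrm{poly}(n)$. In particular, it has polynomial size.*

*Proof.* Identify $B$ with its indicator. Fix $\alpha$ and define

$$a_\alpha(w)=\mathbb E_{\beta,\gamma}B(\alpha,\beta,\gamma)-\mathbb E_\beta B(\alpha,\beta,[\beta w]).$$

Expand $B(\alpha,\beta,\gamma)=\sum_\chi \widehat B_\chi(\beta)\chi(\gamma)$ in the characters of $\Gamma$. Then

$$a_\alpha(w)=-\sum_{\chi\ne1}\mathbb E_\beta\big[\widehat B_\chi(\beta)\chi([\beta w])\big].$$

For fixed $\chi\ne1$, the functions $\beta\mapsto\chi([\beta w])$ run through all additive characters of $\mathbb F_Q$ as $w$ varies. Cauchy–Schwarz and Parseval give

$$\sum_w a_\alpha(w)^2\le q\sum_{\chi\ne1}\mathbb E_\beta\widehat B_\chi(\beta)^2\le q.$$

So for each $\alpha$, at most $4q^3$ values $w$ have $a_\alpha(w)\ge1/(2q)$. Compute all such points $(\alpha,w)$. There are $P\le4q^9$ of them.

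If $z\in\mathrm{List}_b(B)$, then $\mathbb E_\alpha a_\alpha(f_z(\alpha))\ge1/q$. Since $a_\alpha\le1$, the polynomial $f_z$ passes through at least $Q/(2q)=q^5/2$ of the points. This exceeds $\sqrt{nP}$ because $q>16n$. Run polynomial reconstruction and keep the outputs that satisfy the definition of the list. ∎

Now let $1\le m\le s/12$. From $y\in\Gamma^s$, read disjoint seeds $\sigma_1,\dots,\sigma_m$ in its first $12m$ symbols. Define

$$E_y(z)=(c_z(\sigma_1),\dots,c_z(\sigma_m))\in\Gamma^m.$$

For fixed $y$ and fixed length of $z$, this map is $\mathbb F_2$-linear.

The *$i$-th line* through a point $g=(y,w)\in\Gamma^{s+m}$ is obtained by varying $\sigma_i$ and $w_i$ while keeping everything else fixed. The restriction of a set $A\subseteq\Gamma^{s+m}$ to this line is a table $A[g,i]\subseteq\Sigma\times\Gamma$.

The next lemma finds points that both reveal $z$ and belong to $A$. The second property will let us nest descriptions.

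**Lemma A.2.** *Suppose that $m\le n/2$ and*

$$\mu(A)-\Pr_y[(y,E_y(z))\in A]\ge1/n.$$

*Then there is an index $i$ such that at least a $q^{-3}$ fraction of the strings $r\in\Gamma^{m-i+1}$ have the following property. With $g_r(y)=(y,E_y(z)_{<i},r)$, the set*

$$G=\big\{y:\ g_r(y)\in A\ \text{ and }\ z\in\mathrm{List}_{|z|}(A[g_r(y),i])\big\} \tag{3}$$

*has density at least $q^{-3}$.*

*Proof.* Let $p_i$ be the probability that $(y,w)\in A$ when the first $i$ symbols of $w$ agree with $E_y(z)$ and the rest are random. Then $p_0-p_m\ge1/n$. Hence some $i$ has $p_{i-1}-p_i\ge1/(nm)\ge2/q$.

Let $\xi$ consist of $y$ without $\sigma_i$ and of $r$ without its first symbol. The symbols $E_y(z)_{<i}$ do not depend on $\sigma_i$. Thus $\xi$ determines the $i$-th line through $g_r(y)$ and its table $B_\xi$. Given $\xi$, the point $g_r(y)$ is uniform on this line. Moreover,

$$\mathbb E_\xi\,\mathrm{adv}_{B_\xi}(z)=p_{i-1}-p_i\ge2/q.$$

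As advantages are at most 1, we have $\mathrm{adv}_{B_\xi}(z)\ge1/q$ with probability at least $1/q$. For such $\xi$, the string $z$ is on the list and $\mu(B_\xi)\ge1/q$.

Both conditions in (3) therefore hold with probability at least $q^{-2}$ over $(y,r)$. Since $q^{-2}\ge2q^{-3}$, averaging over $r$ finishes the proof. ∎

### A.2 Cutting the String into Blocks

Fix $F$, $j$ and $x\in F$ as in Theorem 4.1. Put $k=n-j$ and $s^*=12+\lceil(k+3)/\lambda\rceil$. Start with $s_0=12$. While $s_l<s^*$, define

$$m_l=\min\{\lfloor s_l/12\rfloor,\ s^*-s_l\},\qquad s_{l+1}=s_l+m_l.$$

There are $O(\log n)$ levels. For large $n$, every level satisfies $1\le m_l\le n/2$ and $1-2(l+1)/n\ge1/2$. At level $l$, we use the map $E_y$ with $y\in\Gamma^{s_l}$ and $m_l$ output symbols.

**Lemma A.3.** *There are a level $h$, a decomposition*

$$x=z_h\,e_{h-1}z_{h-1}\cdots e_0z_0$$

*with single bits $e_l$, and sets $W_l\subseteq\Gamma^{s_{l+1}}$ for $0\le l\le h$, such that*

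$$\Pr_y[(y,E_y(z_l))\in W_l]-\mu(W_l)\ge2/n. \tag{4}$$

*Given the block lengths, the part of $x$ to the left of $z_l$, and the oracle $F$, membership in $W_l$ can be decided in time $2^j\mathrm{poly}(n)$.*

*Proof.* Take any lengths $b_0,\dots,b_{l-1}$ with sum at most $n$. We attach to each $y\in\Gamma^{s_l}$ a *fiber* $\Phi(y)$ of strings of length $b_0+\dots+b_{l-1}$. At level 0, every fiber consists of the empty string. Given a further length $b_l$, put

$$\Phi(y,w)=\{zv:\ z\in\{0,1\}^{b_l},\ E_y(z)=w,\ v\in\Phi(y)\}.$$

Each fiber is empty or an affine space over $\mathbb F_2$, and Gaussian elimination gives its description in polynomial time. By induction, every string of the relevant length lies in exactly $q^{12}$ fibers.

Let $u$ be $x$ with its last $b_0+\dots+b_{l-1}$ bits removed. Define

$$S(b_0,\dots,b_{l-1})=\{y:\ |\Phi(y)|>2^j\ \text{ or }\ uv\in F\text{ for some }v\in\Phi(y)\}.$$

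Given $u$ and the lengths, this set is decidable in time $2^j\mathrm{poly}(n)$. It has two further properties.

**(a)** Each of the two conditions holds for at most $q^{12}2^k$ values of $y$. If $s_l=s^*$, the set therefore has density at most $1/4$.

**(b)** Let $z$ be the last $b$ bits of $u$. If $y\in S(b_0,\dots,b_{l-1})$, then $(y,E_y(z))\in S(b_0,\dots,b_{l-1},b)$. This holds because the new fiber contains $zv$ for every $v\in\Phi(y)$.

We choose the lengths one at a time, maintaining

$$\mu(S(b_0,\dots,b_{l-1}))\ge1-2l/n. \tag{5}$$

This holds for $l=0$, since $x\in F$. At level $l$, write $S^b=S(b_0,\dots,b_{l-1},b)$. Call $b\in\{0,\dots,|u|\}$ *full* if $\mu(S^b)\ge1-2(l+1)/n$. The value $0$ is not full: its fibers are empty unless $w=0$, so $\mu(S^0)\le1/q$.

If some value is full, let $b_l$ be the least one. Write the last $b_l$ bits of $u$ as $e_lz_l$, set $W_l=S^{b_l-1}$, and continue. The invariant (5) is preserved.

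If no value is full, set $h=l$, $z_h=u$ and $W_h=S^{|u|}$, and stop. By (a), this happens at the latest when $s_{l+1}=s^*$.

In both cases $|z_l|$ is not full, so $\mu(W_l)<1-2(l+1)/n$. By (b) and (5), the probability in (4) is at least $1-2l/n$. This proves (4). The prefix used in the definition of $W_l$ is exactly the part of $x$ to the left of $z_l$. ∎

### A.3 Proof of Theorem 4.1(i): Nesting the Descriptions

**Enlarging a set.** For a word $\omega\in\{1,\dots,d\}^\lambda$, let $\pi_\omega$ be the corresponding composition of expander permutations on $\Gamma^s$. These permutations exist because $\lambda s$ is even. There are $d^\lambda=\mathrm{poly}(n)$ words. For $G\subseteq\Gamma^s$, put

$$G^+=\{g:\pi_\omega(g)\in G\text{ for some }\omega\}.$$

Let $Z$ be the complement of $G^+$. By (2),

$$0=\langle 1_Z,M^\lambda1_G\rangle\ge\mu(Z)\mu(G)-4^{-\lambda}\sqrt{\mu(Z)\mu(G)}.$$

Thus $\mu(Z)\mu(G)\le q^{-4}$, and

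$$\mu(G)\ge q^{-3}\quad\Longrightarrow\quad\mu(G^+)\ge1-1/n. \tag{6}$$

**The sets of usable seeds.** Take the decomposition from Lemma A.3. We construct sets $G_l\subseteq\Gamma^{s_l}$ of density at least $q^{-3}$, starting with $G_{h+1}=\Gamma^{s_{h+1}}$. For $l=h,\dots,0$, put

$$A_l=G_{l+1}^+\setminus W_l.$$

By (6), $\mu(A_l)\ge1-1/n-\mu(W_l)$. By (4), the point $(y,E_y(z_l))$ lies in $A_l$ with probability at most $1-\mu(W_l)-2/n$. So Lemma A.2 applies to $A_l$ and $z_l$. Choose $i_l$ and $r_l$ as it provides, and let $G_l$ be the set (3).

**The description.** Choose any $y_0\in G_0$. For $l=0,\dots,h$, given $y_l\in G_l$, form

$$g_l=(y_l,\ E_{y_l}(z_l)_{<i_l},\ r_l).$$

By (3), $g_l\in A_l\subseteq G_{l+1}^+$. We can therefore choose $\omega_l$ such that $y_{l+1}:=\pi_{\omega_l}(g_l)$ lies in $G_{l+1}$. Also by (3), $z_l$ occurs in $\mathrm{List}_{|z_l|}(A_l[g_l,i_l])$. Let $a_l$ be its lexicographic rank there.

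The description consists of $h$, the string $y_{h+1}$, the bits $e_l$, and the tuples $(|z_l|,i_l,\omega_l,a_l)$. The string has at most $\lambda s^*=k+O(\log n)$ bits. Each of the $O(\log n)$ tuples has $O(\log n)$ bits. The total is at most $n-j+O(\log^2 n)$.

**Decoding.** Process the levels in the order $l=h,\dots,0$. On entering level $l$, the decoder has $y_{l+1}$, the part of $x$ to the left of $z_l$, and a membership procedure for $G_{l+1}$. All three are available at level $h$. It then takes four steps.

1. Compute $g_l=\pi_{\omega_l}^{-1}(y_{l+1})$, and read $y_l$ and $r_l$ from it.
2. Tabulate $A_l[g_l,i_l]$, using the procedures for $G_{l+1}$ and $W_l$.
3. Compute the list by Lemma A.1, and take its entry of rank $a_l$. This is $z_l$.
4. Append $z_l$, followed by $e_{l-1}$ if $l>0$, to the known prefix of $x$.

The decoder now knows $z_l$, $i_l$ and $r_l$, and it can test membership in $A_l$. By (3), it can therefore test membership in $G_l$. This restores the invariant, and after level 0 it has all of $x$.

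**Runtime.** Let $\tau_l$ be the cost of a membership test for $G_l$. One such test, and likewise the decoding of level $l$, makes polynomially many tests for $G_{l+1}$ and $W_l$. Hence

$$\tau_l\le\mathrm{poly}(n)\,(\tau_{l+1}+2^j),$$

with the same polynomial at every level. There are $O(\log n)$ levels, so the total time is $2^jn^{O(\log n)}$. ∎

### A.4 Proof of Theorem 4.1(ii): Removing the Excess Bits

**One round.** Let $X\subseteq\{0,1\}^n$ have density at most $2^{-J}$, where $J\ge1$ and $72J+2\le n$. Put $t=2J$. Parse each $n$-bit string as a vertex $v_0\in\{0,1\}^s$, labels $a_1,\dots,a_t\in\{1,\dots,d\}$, and at most one spare bit, so that $s$ is even. The string defines a walk $v_i=\pi_{a_i}(v_{i-1})$.

For $0\le i\le t$, the *cell* $(i,v)$ consists of the strings with $v_i=v$. It has $2^{n-s}=2^{O(J)}$ elements, which can be listed by inverting the permutations. Call it *crowded* if more than a $4\cdot2^{-J}$ fraction of its elements lie in $X$. For each $i$, the set $H_i$ of vertices with crowded cells has density at most $1/4$.

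Let $X'$ be the set of strings all of whose cells are crowded. Write $P_i$ for multiplication by the indicator of $H_i$. By (2),

$$\|P_{i-1}MP_i\|\le\sqrt{\mu(H_{i-1})\mu(H_i)}+1/4\le1/2.$$

It follows that

$$\mu(X')=\langle1,P_0MP_1\cdots MP_t1\rangle\le2^{-t}=2^{-2J}.$$

A member of $X\setminus X'$ is determined by an uncrowded cell containing it and its rank among the members of $X$ in that cell. This requires at most $4(2J+1)2^{n-J}$ possible descriptions. Decoding one, or testing membership in $X'$, takes $2^{O(J)}$ queries to $X$ and $2^{O(J)}\mathrm{poly}(n)$ other steps.

**Iteration.** Let $C_1$ be the constant obtained in part (i), and put $j'=j+\lceil C_1\log^2 n\rceil$. Start with $(X,J)=(F,j)$. Replace $(X,J)$ by $(X',2J)$ as long as $J<j'$ and $72J+2\le n$.

At termination, $J\le2j'$. The values of $J$ form a geometric sequence, so a membership test for the final set $X$ costs $2^{O(j')}$ time. Every $x\in F$ has either received a description in some round or belongs to this final set. There are two cases for the latter strings.

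- If $72J+2>n$, describe them by rank in $X$. There are at most $2^{n-j}$ ranks, and exhaustive search takes $2^n=2^{O(j')}$ membership tests.
- Otherwise $j'\le J<n$. Apply part (i) to $X$ with parameter $j'$. This gives descriptions of at most $n-j$ bits.

The total number of possible descriptions is at most

$$2^{n-j+1}+\sum_{J\in\{j,2j,4j,\dots\}}4(2J+1)2^{n-J}=O(j\,2^{n-j}).$$

The number allotted to each round depends only on $n$ and $j$. Numbering them consecutively therefore gives length $n-j+\log j+O(1)$. The decoding time is $2^{O(j')}=2^{O(j)}n^{O(\log n)}$. ∎

### A.5 Proof of Theorem 4.1(iii): Finding a Description

For part (i), the encoder guesses $h$, the block lengths, $y_0$, and all $i_l,r_l,\omega_l,a_l$ at random. It assembles a description by the formulas of Appendix A.3. It then runs the decoder up to its time bound, and accepts only if the output is $x$.

The guesses of $h$ and the block lengths are correct with probability $n^{-O(\log n)}$. Consider the pairs $(i_l,r_l)$ in the order $l=h,\dots,0$. By Lemma A.2, each is suitable with probability at least $1/(nq^3)$, given that the preceding ones are. Once all are suitable, some choice of the remaining $O(\log^2 n)$ bits succeeds.

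A trial thus succeeds with probability at least $n^{-O(\log n)}$, and repetition takes expected time $2^jn^{O(\log n)}$.

For part (ii), the encoder follows the rounds of Appendix A.4 deterministically. It uses the encoder just described only if part (i) is needed. ∎

### A.6 Proof of Proposition 4.2: Forecasts and Stagnation

Let $j$ be an integer with $1\le j\le\Delta-\log(1/\rho)$. By (1), $1\le|F_V|\le2^{\hat k-j}$. So Theorem 4.1 applies to $p\in F_V$, at length $\hat k\le n$.

Consider the program that decodes $p$, answering membership queries by running $V$, and then obtains $x$ from $p$. Its parameters and self-delimiting encoding cost $O(\log n)$ bits. Since $T,R_0\le2^n$, universal simulation costs a factor of $\mathrm{poly}(n)$ in time. Theorem 4.1(i) now gives part (i).

Using Theorem 4.1(ii) instead, we obtain a constant $c_0$ such that

$$K^{R'}(x)\le\hat k-j+c_0\log n\qquad\text{at}\quad R'=(2^{c_0j}T+R_0)n^{c_0\log n}.$$

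Take $j=\lfloor g+c_0\log n\rfloor+1$. For sufficiently large $c$, the time $R'$ is at most the time $R$ in part (ii). If $j\le\Delta-\log(1/\rho)$, we would get $K^R(x)<\hat k-g$, contrary to the hypothesis. Hence $\rho<2^{-\Delta+j}$, which proves part (ii). ∎

### A.7 Proofs of the Matching Examples

**Proof of Proposition 5.1.** Choose a random set $F$ of size $2^{n-\Delta}$ and a random $x\in F$. Given $F$, counting programs shows that $K(x)\le n-\Delta-3$ has probability at most $1/4$.

Now condition instead on $F_0=F\setminus\{x\}$. Then $x$ is uniform on at least $2^{n-1}$ strings. Suppose that a program prints $x$ within $2^a$ steps with oracle $F$. With oracle $F_0$, it must either query or print $x$ within that time. Each program accounts for at most $2^{a+1}$ such strings. Therefore

$$\Pr[K^{2^a}(x)\le n-a-\log n-5]\le1/(4n).$$

Take a union bound over $a=1,\dots,n$. Some pair $(F,x)$ avoids all these events and the event of the first paragraph. For $R\le2^n$, round $R$ up to a power of two. For larger $R$, use $K^R(x)\ge K(x)$. This gives the lower bound.

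For the upper bound, apply Theorem 4.1(i) with $j=\min\{\Delta,\lfloor\log R-c'\log^2 n\rfloor\}$, where $c'$ is a sufficiently large constant. If $j<1$, print $x$ literally. ∎

**Proof of Proposition 5.2.** Run both algorithms while answering every query about an $n$-bit string with "yes". Treat an attempt to make more than $R$ queries as a failure. There are fewer than $2^n$ descriptions shorter than $n$ bits, so encoding followed by decoding fails on some $x$.

Let $F$ consist of $x$ and all $n$-bit strings whose queries were answered in these two runs. Then $|F|\le2R+1$, and the runs fail in the same way with oracle $F$. Hence $|F|>2^{n-j}$. ∎

**Proof of Proposition 5.3.** Put $N=2^k$ and $R=\lfloor2^{k/3}\rfloor$. Choose independently:

- strings $w_0,\dots,w_N\in\{0,1\}^{4k}$;
- an index $\iota(p)\in\{1,\dots,N\}$ for each $p\in\{0,1\}^{2k}$;
- a string $p^*\in\{0,1\}^{2k}$.

The oracle answers membership queries for $F=\{w_0,\dots,w_N\}$. It also evaluates the function $f$ given by $f(p^*)=w_0$ and $f(p)=w_{\iota(p)}$ for $p\ne p^*$. Let $x=w_0$.

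Part (i) holds because $x=f(p^*)$. Part (iii) holds for the test of membership in $F$, since each member can be described by its rank.

For part (ii), fix a program and stop it after $R$ steps. We may assume that it never repeats an $f$-query and that it submits its output as one last $F$-query. In the *simulated run*, answer an $F$-query with "yes" exactly when $f$ has already returned that string.

Call this run *lucky* if some $F$-query equals a string $w_i$ whose index has not yet been used in an $f$-answer. Such a string is uniform and independent of the run so far. The run is therefore lucky with probability at most $(R+1)(N+1)2^{-4k}$. If it is not lucky, it agrees with the real run. Also, $w_0\in\{w_1,\dots,w_N\}$ has probability at most $N2^{-4k}$. For large $k$, these two exceptional events have total probability at most $2^{-2k}$.

Let $\mathcal E_a$ be the event that the output equals the $a$-th $f$-answer and no earlier one. Outside the exceptional events, printing $x$ requires that, for some $a\le R$, the $a$-th $f$-query is $p^*$ and $\mathcal E_a$ occurs.

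Define *experiment $a$* as the simulated run in which the $a$-th $f$-query receives $w_0$ and every other $f$-query $p$ receives $w_{\iota(p)}$. This experiment does not depend on $p^*$. Its $a$-th $f$-query equals $p^*$ exactly when that of the original simulated run does, and then the two runs coincide. The requirement for index $a$ thus has probability $2^{-2k}\Pr_a[\mathcal E_a]$, where $\Pr_a$ refers to experiment $a$.

The $f$-answers in each experiment can be coupled with independent uniform strings. The coupling fails only if two of the queried indices $\iota(p)$ coincide, which has probability at most $R^2/N$. The run with independent uniform answers does not depend on $a$, and in it the events $\mathcal E_a$ are disjoint. Hence

$$\sum_{a\le R}\Pr\nolimits_a[\mathcal E_a]\le1+R^3/N\le2.$$

So the program prints $x$ with probability at most $3\cdot2^{-2k}$. Fewer than $2^{2k-2}$ programs have length at most $2k-3$. With positive probability none of them prints $x$ within $R$ steps, which proves part (ii). ∎
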